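\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite,hyperref}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\def\<{\langle}
\def\>{\rangle}
\def\A{\mathcal{A}}
\def\B{\mathcal{B}}
\def\cH{\mathcal{H}}
\def\cP{\mathcal{P}}
\def\Q{\mathcal{Q}}
\def\R{\mathbb{R}}
\def\bS{\mathbb{S}}
\def\op{{\rm op}}

\begin{document}

\title{Optimality and global linear convergence of the preconditioned augmented Lagrangian method for semidefinite programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work, we strengthen the convergence theorem of Tang and Toh [arXiv:2605.17089] for their preconditioned augmented Lagrangian method (ALM) for semidefinite programming (SDP). That theorem shows that the KKT residual tends to zero. It gives no rate, and we show that its hypotheses allow convergence to a non-optimal point. For standard form problems, with the penalty weighted by the inverse Gram matrix of the constraint Jacobian, we prove that every cluster point is optimal. If a Lagrange multiplier exists, the objective is smooth and the subproblem errors decay geometrically, the convergence is globally linear. This needs no strict complementarity, nondegeneracy or error bound. For a linear SDP with optimal dual slack $S^*$ and penalty parameter $\beta$, the contraction factor is $\|S^*\|_{\op}/(\|S^*\|_{\op}+4\beta)$. Without a multiplier, the dual gap is $O(k^{-1/(2^d-1)})$, where $d$ is the singularity degree. For bounded weights that vary arbitrarily, we prove last-iterate optimality without a constraint qualification, at the sharp rate $k^{-1/(2^{d+1}-1)}$. Hence the Gram preconditioner has a better worst-case rate than every bounded choice of weights.
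\end{abstract}

\bigskip
\noindent{\bf keywords:} Semidefinite programming, Augmented Lagrangian method, Preconditioner, Linear convergence, Singularity degree

\section{Introduction}\label{sec:intro}

Write $\bS^n$ for the space of real symmetric matrices of order $n$, and $\bS^n_+$ for its positive semidefinite cone. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, $\|\cdot\|_{\op}$ the spectral norm, and $\|u\|_W^2:=\<u,Wu\>$. We study the problem
\begin{equation}\label{SDP}
\min\left\{f(X):\ \A(X)=b,\ X\in\bS^n_+\right\}\tag{SDP}
\end{equation}
and its generalization
\begin{equation}\label{SDPG}
\min\left\{f(X):\ \A(X)=b,\ \B(X)\in\cP,\ X\in\bS^n_+\right\}.\tag{SDPG}
\end{equation}
Here $f:\bS^n\to\R$ is convex and continuously differentiable, $\A(X)=(\<A_i,X\>)_{i=1}^m$ with $A_i\in\bS^n$, the map $\B:\bS^n\to\R^p$ is linear, and $\cP\subset\R^p$ is closed and convex.

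Low-rank solvers substitute $X=RR^\top$ and apply the augmented Lagrangian method (ALM) \cite{BM}. They slow down when the Gram matrix
\[
M_R:=\big(\<A_iR,A_jR\>\big)_{i,j=1}^m
\]
is ill-conditioned. Tang and Toh \cite{TT} address this with a preconditioned ALM (PALM). It uses the penalty $\frac\beta2\|\A(X)-b\|^2_{W^k}$, ideally with $W^k=M_{R^k}^{-1}$. A weight of this form also occurs in Fletcher's penalty function \cite{Fle}. The convergence result \cite[Theorem~1]{TT} assumes feasibility, bounded primal iterates, summable errors and $W^k\succeq\sigma I$, and concludes that the KKT residual tends to zero. It does not distinguish the ideal weight from any other weight. Nor does it imply optimality, since the multipliers may diverge. In that situation an additional complementarity condition is needed, as is known from the theory of sequential optimality conditions \cite{AMS}.

Existing theory does not fill these gaps. Linear rates for variants of ALM with a bounded scalar penalty rely on an error bound or on dual quadratic growth \cite{Roc,CST}. For SDP they have been obtained from strict complementarity \cite{LDZ,DLY}, or from nondegeneracy and a second order condition \cite{SSZ}. Analyses of variable metric proximal methods assume that a solution exists, which here means a Lagrange multiplier. They also require either a summability condition on the changes of the metric \cite{CV,LRS}, or a Kurdyka--{\L}ojasiewicz inequality together with compactness \cite{FGP}. For problems without multipliers, the closest work is that of Andrews, Carpentier and Taylor \cite{ACT}. They treat scalar penalties, also on infeasible problems, and prove convergence of the objective values and an $O(k^{-1/2})$ rate for the constraint violation. Rates in terms of Sturm's singularity degree \cite{Stu} are known for alternating projections \cite{DLW}.

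We prove optimality and convergence rates for two classes of weights; see Table~\ref{tab}. Theorem~\ref{thm:gram} covers the ideal weight and its regularizations, which are in general unbounded on degenerate problems. It gives a global linear rate whenever a multiplier exists, and for a linear SDP the contraction factor does not involve the conditioning of the constraints. Theorem~\ref{thm:bdd} covers all bounded weights, with no relation between consecutive ones, and applies to \eqref{SDPG}. To our knowledge, these results give the first proof that the preconditioner of \cite{TT} improves the convergence rate of ALM.

\begin{table}[h]
\centering\small
\caption{Guarantees for PALM on \eqref{SDP}. The rates refer to the dual gap \eqref{gaps}, for smooth $f$ and sufficiently accurate subproblem solutions.}\label{tab}
\medskip
\begin{tabular}{|l|ccc|}
\hline
weights & cluster points & a multiplier exists & singularity degree $d\ge1$\\ \hline
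$W^k\succeq\sigma I$, as in \cite{TT} & may be non-optimal & gap may not vanish & gap may not vanish\\
bounded (Theorem~\ref{thm:bdd}) & optimal & sublinear worst case & $O(k^{-1/(2^{d+1}-1)})$, sharp\\
Gram (Theorem~\ref{thm:gram}) & optimal & globally linear & $O(k^{-1/(2^{d}-1)})$\\ \hline
\end{tabular}
\end{table}

Section~\ref{sec:alg} recalls PALM and states the two theorems. Section~\ref{sec:ex} gives three examples that establish the negative entries of Table~\ref{tab}. Section~\ref{sec:conc} discusses what remains open. The proofs are in Appendices~\ref{app:pre}--\ref{app:bdd}.

\section{Algorithm and convergence analysis}\label{sec:alg}

In this section, we first fix the setting. We then treat the two classes of weights in turn.

\subsection{Preconditioned ALM}

Following \cite{TT}, put $z=(X,y)$, $\gamma=(\lambda,\mu)$, $\Q=\bS^n_+\times\cP$, $\cH(z)=(\A(X),\B(X)-y)$ and $c=(b,0)$. Let $g(z)=f(X)$ on $\Q$ and $g=+\infty$ elsewhere. Then \eqref{SDPG} reads
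\[
f^*:=\inf\{g(z):\ \cH(z)=c\}.
\]
A \emph{Lagrange multiplier} is a vector $\gamma^*$ with $g(z)-\<\gamma^*,\cH(z)-c\>\ge f^*$ for all $z$. Problem \eqref{SDP} is the case $p=0$, in which $z=X$ and $\gamma=\lambda$.

\begin{algorithm}[h]
\caption{PALM \cite{TT}}\label{alg}
\begin{algorithmic}
\STATE {\bf Initialization}: Take $R^1$, $\gamma^1$ and $\beta,\beta_2>0$.
\FOR{$k=1,2,\dots$}
\STATE 1. Select $W^k\succ0$ and set $D^k:={\rm Diag}(\beta W^k,\beta_2I_p)$.
\STATE 2. Compute an approximate minimizer $z^{k+1}=(X^{k+1},y^{k+1})$, $X^{k+1}=R^{k+1}(R^{k+1})^\top$, of
\[
g(z)-\<\gamma^k,\cH(z)-c\>+\tfrac12\|\cH(z)-c\|^2_{D^k}.
\]
\STATE 3. Set $r^{k+1}:=\cH(z^{k+1})-c$ and $\gamma^{k+1}:=\gamma^k-D^kr^{k+1}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Minimizing exactly over $y$ in Step~2 gives \cite[Algorithm~2]{TT}. The number of columns of $R^k$ may change with $k$. Both theorems use the following assumption.

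\begin{assumption}\label{ass:base}
The problem is feasible, $\{z^k\}$ is bounded, and $W^k\succeq\sigma I$ for some $\sigma>0$ and all $k$. There are tolerances $\epsilon_k\ge0$ with $\epsilon_k\to0$, and vectors $v^{k+1}$, such that
\begin{equation}\label{stat}
v^{k+1}\in\partial g(z^{k+1})-\cH^*(\gamma^{k+1}),\qquad\|v^{k+1}\|\le\epsilon_k\qquad(k\ge1).
\end{equation}
\end{assumption}

Condition \eqref{stat} is approximate stationarity in Step~2. We call a run \emph{exact} if all $v^k$ vanish. In this notation, \cite[Theorem~1]{TT} says that Assumption~\ref{ass:base} and $\sum_k\epsilon_k<\infty$ imply $r^k\to0$. If the feasible set is bounded and the tolerances are summable, then $\{z^k\}$ is automatically bounded (Remark~\ref{rem:bdd}).

We measure optimality by
\begin{equation}\label{gaps}
\Delta_k:=f^*-f(X^k)+\<\gamma^k,r^k\>,\qquad G_k:=|f(X^k)-f^*|+|\<\gamma^k,r^k\>|.
\end{equation}
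For an exact run on \eqref{SDP} with $f(X)=\<C,X\>$, the number $\Delta_k=f^*-b^\top\lambda^k$ is the dual gap, and $\<\lambda^k,r^k\>=\<C,X^k\>-b^\top\lambda^k$ is the primal--dual gap. We also write
\[
\rho_{k+1}:=\|r^{k+1}\|_{D^k},
\]
and we let $\hat k$ be an index that minimizes $\rho_j$ over $k<j\le2k$. This index can be identified during the run.

The singularity degree of a feasible problem \eqref{SDP} is the least number of facial reduction steps needed to reach the smallest face of $\bS^n_+$ that contains the feasible set. It is always finite, and it is zero under Slater's condition. Suppose it is at most $d$. Sturm's error bound \cite{Stu} states that on each bounded subset of $\bS^n_+$, the distance from $X$ to the feasible set is at most a constant times $\|\A(X)-b\|^{2^{-d}}$. Since $f$ is locally Lipschitz, the following property then holds with $\alpha=2^{-d}$:
\begin{equation}\label{holder}
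\text{for each bounded }\Omega\subset\Q\text{ there is }K\text{ with }\ g(z)\ge f^*-K\|\cH(z)-c\|^\alpha\ \text{ on }\Omega.
\end{equation}

\subsection{Gram weights}

In this subsection, we consider \eqref{SDP} with weights of the following kind.

\begin{assumption}\label{ass:gram}
There is $\kappa>0$ such that for all $k$,
\[
(W^k)^{-1}\preceq\kappa\,(M_{R^k}+\tau_kI),\qquad\tau_k:=\frac{\epsilon_k}{1+\|\lambda^k\|^2}.
\]
\end{assumption}

The ideal weight $M_{R^k}^{-1}$ satisfies this with $\kappa=1$ whenever it exists. So does $(M_{R^k}+\tau_kI)^{-1}$, which exists whenever $\epsilon_k>0$. Both are bounded below along bounded iterates. The constant $\kappa$ allows for approximate factorizations.

\begin{theorem}\label{thm:gram}
Apply Algorithm~\ref{alg} to \eqref{SDP}. Suppose Assumptions~\ref{ass:base} and~\ref{ass:gram} hold and $\sum_k\epsilon_k<\infty$. In {\rm(b)} and {\rm(c)}, suppose also that $\nabla f$ is locally Lipschitz.
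\begin{itemize}
\item[\rm(a)] We have $r^k\to0$ and $G_k\to0$, and every cluster point of $\{X^k\}$ is optimal.
\item[\rm(b)] If a Lagrange multiplier $\lambda^*$ exists, then there is $q\in(0,1)$ such that
\begin{equation}\label{linrate}
|\Delta_k|+\|r^k\|^2+G_k^2=O\Big(q^k+\sum_{j=1}^{k-1}q^{k-j}\epsilon_j\Big).
\end{equation}
For $f(X)=\<C,X\>$ and $S^*:=C-\A^*(\lambda^*)$, one can take
\[
q=\frac{\kappa B}{\kappa B+4\beta}\qquad\text{for any positive }B\ge\|S^*\|_{\op}.
\]
If moreover $\epsilon_k\equiv0$, then $U_k:=f^*-b^\top\lambda^k+(1-q)\<S^*,X^k\>$ satisfies $0\le U_{k+1}\le qU_k$ for every $k\ge2$.
\item[\rm(c)] Let the singularity degree be at most $d$, where $d\ge1$, and let $\epsilon_k=O(k^{-2})$. Put $\omega=1/(2^d-1)$. Then, whether or not a multiplier exists,
\[
|\Delta_k|+G_{\hat k}=O(k^{-\omega}),\qquad\|r^{\hat k}\|=O(k^{-(1+\omega)/2}),\qquad G_k=O(k^{-\omega/2}).
\]
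\end{itemize}
\end{theorem}

By \eqref{stat} and \eqref{linrate}, geometrically decaying tolerances make the KKT residual and the objective error converge R-linearly, for every fixed $\beta>0$.

The proof is in Appendix~\ref{app:gram}. Its idea is easiest to see for an exact run on a linear SDP. Stationarity gives $(C-\A^*(\lambda^k))R^k=0$, and therefore
\[
\|\lambda^k-\lambda^*\|^2_{M_{R^k}}=\|\A^*(\lambda^k-\lambda^*)R^k\|^2=\|S^*R^k\|^2\le\|S^*\|_{\op}\<S^*,X^k\>.
\]
So in the metric of the preconditioner, the squared distance to a dual solution is always bounded by a complementarity gap. This inequality takes the place of the quadratic growth assumed in the classical theory.

\begin{remark}
A linear rate can also be forced by increasing a scalar penalty geometrically, but then the curvature of the subproblems grows geometrically too. The weight $W^k=(M_{R^k}+\tau_kI)^{-1}$ behaves differently. Let $J$ be the Jacobian of $R\mapsto\A(RR^\top)$ at $R^k$. Then $JJ^*=4M_{R^k}$, so the Gauss--Newton matrix of the penalty at $R^k$ satisfies $\beta J^*W^kJ\preceq4\beta I$ for every $k$.
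\end{remark}

\subsection{Bounded weights and the general SDP problem}

In this subsection, we consider \eqref{SDPG} and impose no structure on the weights other than an upper bound.

\begin{theorem}\label{thm:bdd}
Apply Algorithm~\ref{alg} to \eqref{SDPG}. Suppose Assumption~\ref{ass:base} holds and $\sup_k\|W^k\|<\infty$.
\begin{itemize}
\item[\rm(a)] We have $r^k\to0$, even if the tolerances are not summable.
\item[\rm(b)] If $\sum_k\epsilon_k<\infty$ and $\epsilon_k=O(1/k)$, then $\|r^k\|=O(k^{-1/2})$, $\|\gamma^k\|=o(k^{1/2})$ and $G_k\to0$. Every cluster point of $\{z^k\}$ is optimal.
\item[\rm(c)] If $\epsilon_k=O(k^{-2})$ and \eqref{holder} holds with some $\alpha\in(0,1)$, then
\[
G_k=O\big(k^{-\frac{\alpha}{2-\alpha}}\big),\qquad\|r^k\|=O\big(k^{-\frac1{2-\alpha}}\big),\qquad\|\gamma^k\|=O\big(k^{\frac{1-\alpha}{2-\alpha}}\big).
\]
In particular, $G_k=O(k^{-1/(2^{d+1}-1)})$ for \eqref{SDP} with singularity degree at most $d$, where $d\ge1$.
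\end{itemize}
\end{theorem}

Every nonincreasing summable sequence satisfies the conditions in (b). The proof is in Appendix~\ref{app:bdd}. With a fixed metric, last-iterate bounds follow from the monotonicity of the residual norm \cite{Gul,ACT}, which fails when the metric varies. Lemma~\ref{lem:mono} shows that, apart from the errors, the residual can grow by at most a constant factor over any number of iterations.

\begin{remark}
With exact Cholesky factorization, the solver in \cite{TT} uses the weight $W^k=(M_{R^k}+10^{-6}\max_i(M_{R^k})_{ii}\,I)^{-1}$. Suppose $b\ne0$ and the hypotheses of \cite[Theorem~1]{TT} hold. Then $r^k\to0$ and $|\<A_i,X^k\>|\le\|A_iR^k\|\|R^k\|$ keep $\max_i(M_{R^k})_{ii}$ away from zero. These weights are therefore bounded, and Theorem~\ref{thm:bdd} applies to them. Section~\ref{ex:sturm} shows that such a fixed relative shift can lose the faster asymptotic rate of Theorem~\ref{thm:gram}.
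\end{remark}

\section{Examples}\label{sec:ex}

In this section, we examine exact runs on three linear problems of the form \eqref{SDP}. In each of them $f^*=0$.

\subsection{Convergence to a non-optimal point}

Some condition on the weights beyond $W^k\succeq\sigma I$ is necessary for optimality. Let $\beta=1$ and consider
\[
\min\left\{X_{22}:\ X_{11}=0,\ 2X_{12}=0,\ X_{22}+X_{33}=1,\ X\in\bS^3_+\right\}.
\]
The feasible set is compact, and $X^*=e_3e_3^\top$, $\lambda^*=(-1,0,0)$ is a strictly complementary optimal pair. Put
\[
w_k=1+6/k,\qquad R^k=(1/k,-1,0)^\top,\qquad\lambda^k=-(w_kk^2,\ w_kk,\ w_k-1).
\]
The slack matrix
\[
C-\A^*(\lambda^k)=\begin{bmatrix}w_kk^2&w_kk&0\\w_kk&w_k&0\\0&0&w_k-1\end{bmatrix}
\]
is positive semidefinite and annihilates $R^k$, so \eqref{stat} holds with $v^k=0$. We have $r^k=(k^{-2},-2/k,0)$ and
\[
\<\lambda^k-\lambda^{k+1},r^{k+1}\>=w_k\frac{k(k+2)}{(k+1)^2}-w_{k+1}=\frac5{(k+1)^2}>\|r^{k+1}\|^2.
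\]
Set $u^k=\lambda^k-\lambda^{k+1}-r^{k+1}$ and $W^k=I+u^k(u^k)^\top/\<u^k,r^{k+1}\>$. Then $W^k\succeq I$ and $\lambda^{k+1}=\lambda^k-W^kr^{k+1}$. This is an exact run that satisfies every hypothesis of \cite[Theorem~1]{TT}. Its limit $e_2e_2^\top$ \emph{maximizes} the objective over the feasible set.

\subsection{Failure of strict complementarity}

Bounded weights do not give the uniform linear rate of Theorem~\ref{thm:gram}(b). Consider
\[
\min\left\{X_{33}:\ X_{11}=1,\ X_{22}+2X_{13}=0,\ 2X_{23}=0,\ X\in\bS^3_+\right\},
\]
with $X^*=e_1e_1^\top$, $\lambda^*=0$ and $S^*=e_3e_3^\top$. At $\lambda=-(x_1,x_2,x_3)$, the dual gap is $x_1$ and the slack matrix is
\[
\begin{bmatrix}x_1&0&x_2\\0&x_2&x_3\\x_2&x_3&1\end{bmatrix}.
\]
If this matrix is positive semidefinite, then $x_1\ge x_2^2\ge x_3^4$.

For $t>0$, start from $\lambda^1=-(8t^4,2t^2,t)$ and $R^1=(1,2t,-4t^2)^\top$. The slack is positive semidefinite and annihilates $R^1$, so the estimates in the appendices hold from $k=1$ on. Suppose $\beta W^j\preceq\sigma_2I$ for all $j$. By \eqref{ascent} below, $\|\lambda^{j+1}-\lambda^j\|^2\le\sigma_2(\Delta_j-\Delta_{j+1})$, and hence $\|\lambda^k-\lambda^1\|^2\le8\sigma_2kt^4$. Given $k$, choose $t^2=1/(32\sigma_2k)$. Then $\|\lambda^k-\lambda^1\|\le t/2$, so
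\[
\Delta_k\ge(t/2)^4=(128\,\sigma_2k)^{-2}.
\]
Thus the worst case over a bounded set of starting points is sublinear for every bounded choice of weights.

For $W^k=(M_{R^k}+\tau_kI)^{-1}$, the proof of Lemma~\ref{lem:step} with $v^k=0$ gives $\Delta_{k+1}\le U_{k+1}\le U_k/(1+4\beta)+\epsilon_k$ from each of these starting points, and $U_1\le24t^4$.

\subsection{Sturm's example}\label{ex:sturm}

The rates in Theorem~\ref{thm:bdd}(c) are sharp for every $d\ge1$. Let $n=d+1$ and $\alpha=2^{-d}$, and consider the following version of an example in \cite{Stu}:
\[
\min\left\{-X_{dn}:\ X_{nn}=1,\ X_{11}=0,\ X_{i+1,i+1}=X_{in}\ (1\le i<d),\ X\in\bS^n_+\right\}.
\]
The homogeneous constraints eliminate rows $1,\dots,d$ one at a time. So the only feasible point is $e_ne_n^\top$, and the singularity degree is at most $d$.

Take any exact run with bounded weights $W^k\succeq\sigma I$. Theorem~\ref{thm:bdd}(c) applies by Remark~\ref{rem:bdd}. For $x=(t^{2^{d-1}},\dots,t^2,t,1)^\top$, the matrix $xx^\top$ has objective value $-t$ and residual norm $t^{1/\alpha}$. Since $X^k$ minimizes the Lagrangian at $\lambda^k$,
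\[
\Delta_k\ge t-\|\lambda^k\|\,t^{1/\alpha}\qquad\text{for all }t>0.
\]
Let $t$ be a small multiple of $k^{-\alpha/(2-\alpha)}$ and use $\|\lambda^k\|=O(k^{(1-\alpha)/(2-\alpha)})$. This bounds $\Delta_k$, and hence $G_k$, below by a positive multiple of $k^{-\alpha/(2-\alpha)}$. By \eqref{holder} we also have $\Delta_k\le K\|r^k\|^\alpha+\|\lambda^k\|\|r^k\|$, which bounds $\|r^k\|$ below by a positive multiple of $k^{-1/(2-\alpha)}$.

For $d=1$, the dual gap is therefore of exact order $k^{-1/3}$ for all such weights, including those of the classical ALM. With Gram weights it is $O(1/k)$.

\section{Conclusion}\label{sec:conc}

In this work, we have upgraded the vanishing KKT residual of \cite{TT} to optimality with explicit rates. With Gram weights, the existence of a multiplier suffices for global linear convergence. Without a multiplier, the dual gap decays at least at the rate that bounded weights guarantee for a singularity degree smaller by one. Arbitrary bounded weights still give last-iterate optimality.

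All our bounds count outer iterations and do not include the cost of the subproblems. We have not shown that the exponents in Theorem~\ref{thm:gram}(c) are sharp, and we do not know whether its bound on $G_{\hat k}$ holds for every iterate. It would also be useful to find a preconditioner for a general constraint $\B(X)\in\cP$ that preserves the linear rate.

\begin{thebibliography}{99}\small
\bibitem{AMS} R.~Andreani, J.~M. Mart\'inez, and B.~F. Svaiter. A new sequential optimality condition for constrained optimization and algorithmic consequences. {\em SIAM J. Optim.}, 20:3533--3554, 2010.
\bibitem{ACT} R.~Andrews, J.~Carpentier, and A.~Taylor. Augmented Lagrangian methods for infeasible convex optimization problems and diverging proximal-point algorithms. arXiv:2506.22428, 2025.
\bibitem{BM} S.~Burer and R.~D.~C. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. {\em Math. Program.}, 95:329--357, 2003.
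\bibitem{CV} P.~L. Combettes and B.~C. V\~u. Variable metric quasi-Fej\'er monotonicity. {\em Nonlinear Anal.}, 78:17--31, 2013.
\bibitem{CST} Y.~Cui, D.~Sun, and K.-C. Toh. On the R-superlinear convergence of the KKT residuals generated by the augmented Lagrangian method for convex composite conic programming. {\em Math. Program.}, 178:381--415, 2019.
\bibitem{DDDL} A.~Daniilidis, G.~David, E.~Durand-Cartagena, and A.~Lemenant. Rectifiability of self-contracted curves in the Euclidean space and applications. {\em J. Geom. Anal.}, 25:1211--1239, 2015.
\bibitem{DLY} L.~Ding, H.~Lu, and J.~Yang. New understandings and computation on augmented Lagrangian methods for low-rank semidefinite programming. arXiv:2505.15775, 2025.
\bibitem{DLW} D.~Drusvyatskiy, G.~Li, and H.~Wolkowicz. A note on alternating projections for ill-posed semidefinite feasibility problems. {\em Math. Program.}, 162:537--548, 2017.
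\bibitem{Fle} R.~Fletcher. A class of methods for nonlinear programming with termination and convergence properties. In J.~Abadie, editor, {\em Integer and Nonlinear Programming}. North-Holland, 1970.
\bibitem{FGP} P.~Frankel, G.~Garrigos, and J.~Peypouquet. Splitting methods with variable metric for KL functions. arXiv:1405.1357, 2014.
\bibitem{Gul} O.~G\"uler. On the convergence of the proximal point algorithm for convex minimization. {\em SIAM J. Control Optim.}, 29:403--419, 1991.
\bibitem{LRS} X.~Li, R.~T. Rockafellar, and D.~Sun. Semidefinite implementations of the proximal point algorithm and consequences for progressive decoupling in optimization. arXiv:2609.23519, 2026.
\bibitem{LDZ} F.-Y. Liao, L.~Ding, and Y.~Zheng. Inexact augmented Lagrangian methods for conic programs: quadratic growth and linear convergence. arXiv:2410.22683, 2024.
\bibitem{MP} P.~Manselli and C.~Pucci. Maximum length of steepest descent curves for quasi-convex functions. {\em Geom. Dedicata}, 38:211--227, 1991.
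\bibitem{Roc} R.~T. Rockafellar. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. {\em Math. Oper. Res.}, 1:97--116, 1976.
\bibitem{Stu} J.~F. Sturm. Error bounds for linear matrix inequalities. {\em SIAM J. Optim.}, 10:1228--1248, 2000.
\bibitem{SSZ} D.~Sun, J.~Sun, and L.~Zhang. The rate of convergence of the augmented Lagrangian method for nonlinear semidefinite programming. {\em Math. Program.}, 114:349--391, 2008.
\bibitem{TT} T.~Tang and K.-C. Toh. A preconditioned augmented Lagrangian method for solving semidefinite programming problems. arXiv:2605.17089, 2026.
\end{thebibliography}

\appendix

\section{Preliminary estimates}\label{app:pre}

Throughout the appendices, iteration indices are at least $2$. The letter $K$ denotes a positive constant that is independent of the iteration and may change from line to line. Let $\Theta$ be the diameter of $\{z^k\}_{k\ge2}$, and put
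\[
\delta_k:=\Theta\epsilon_{k-1},\qquad L_k:=g(z^k)-\<\gamma^k,r^k\>,
\]
so that $\Delta_k=f^*-L_k$. Fix $\sigma_1>0$ with $D^k\succeq\sigma_1I$ for all $k$. Then $\sigma_1\|r^k\|^2\le\rho_k^2$. Parts (i) and (ii) below follow the proof of \cite[Theorem~1]{TT}, which in turn adapts \cite{Roc}.

\begin{lemma}\label{lem:basic}
Suppose Assumption~\ref{ass:base} holds.
\begin{itemize}
\item[\rm(i)] For all $i,j,k$,
\begin{gather}
\<r^j,\gamma^i-\gamma^j\>-\delta_i\le L_j-L_i\le\<r^i,\gamma^i-\gamma^j\>+\delta_j,\label{two}\\
\rho_{k+1}^2\le L_{k+1}-L_k+\delta_k.\label{ascent}
\end{gather}
\item[\rm(ii)] We have $\limsup_kL_k\le f^*$. If $\sum_k\epsilon_k<\infty$, then $\sum_k\rho_k^2<\infty$.
\item[\rm(iii)] If $r^k\to0$ and $\<\gamma^k,r^k\>\to0$, then $f^*$ is finite, every cluster point of $\{z^k\}$ is optimal, $G_k\to0$, and $\Delta_k\ge-\delta_k$.
\item[\rm(iv)] If in addition $\epsilon_k=O(k^{-2})$, there is $K_T>0$ such that $T_k:=\Delta_k+K_T/k$ decreases to $0$ and
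\begin{equation}\label{T}
T_{k-1}-T_k\ge\rho_k^2+k^{-2},\qquad|\Delta_k|\le KT_k,\qquad\rho_{\hat k}^2\le T_k/k\le2T_k^2.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{stat} and convexity, every $z$ satisfies
\begin{equation}\label{sub}
g(z)-\<\gamma^i,\cH(z)-c\>\ge L_i-\epsilon_{i-1}\|z-z^i\|.
\end{equation}
(i) The choice $z=z^j$ gives the first inequality in \eqref{two}, and exchanging $i$ and $j$ gives the second. The first one with $(i,j)=(k,k+1)$ is \eqref{ascent}.

(ii) By \eqref{sub}, $\limsup_kL_k\le g(z)$ for every feasible $z$. In particular $L_k$ is bounded above. Summing \eqref{ascent} gives the second claim.

(iii) By (ii), $\limsup_kf(X^k)\le f^*$. Cluster points exist and are feasible. Hence they are optimal, and $f(X^k)\to f^*$. Taking $z$ to be a cluster point in \eqref{sub} gives $\Delta_k\ge-\delta_k$.

(iv) By \eqref{ascent}, $T_{k-1}-T_k\ge\rho_k^2-\delta_{k-1}+K_Tk^{-2}$. This gives the first inequality when $K_T$ is large. Since $T_k\to0$, summation gives $T_k\ge\sum_{j>k}j^{-2}\ge1/(2k)$ and $T_k\ge k\rho_{\hat k}^2$. The other inequalities follow.
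\end{proof}

\begin{remark}\label{rem:bdd}
Suppose the feasible set is nonempty and bounded and $\sum_k\epsilon_k<\infty$. Then the boundedness of $\{z^k\}$ follows from the rest of Assumption~\ref{ass:base}. Indeed, $\|z\|\le K(1+\|\cH(z)-c\|)$ on $\Q$, because otherwise $\Q$ would have a nonzero recession direction in $\ker\cH$. Sum \eqref{sub} with $z=z^{i+1}$ over $2\le i<k$, and bound $L_k$ by \eqref{sub} with a feasible $z$. This gives
\[
\max_{j\le k}\|r^j\|^2\le K\big(1+\max_{j\le k}\|z^j\|\big)\le K\big(1+\max_{j\le k}\|r^j\|\big).
\]
Hence $\{r^k\}$ is bounded, and so is $\{z^k\}$.
\end{remark}

\section{Proof of Theorem~\ref{thm:gram}}\label{app:gram}

Here $D^k=\beta W^k$. Fix $\zeta>0$ with $\|R^k\|\le\zeta$ for all $k$. By \eqref{stat}, the matrix $\nabla f(X^k)-\A^*(\lambda^k)-v^k$ is positive semidefinite and orthogonal to $X^k$. It therefore annihilates $R^k$. Since $\<u,M_Ru\>=\|\A^*(u)R\|^2$ and $\|\lambda^k-\bar\lambda\|^2\le(1+\|\lambda^k\|^2)(1+\|\bar\lambda\|^2)$, Assumption~\ref{ass:gram} gives, for every $\bar\lambda\in\R^m$,
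\begin{equation}\label{key}
\|\lambda^k-\bar\lambda\|^2_{(D^k)^{-1}}\le\frac\kappa\beta\Big(\big\|\big(\nabla f(X^k)-\A^*(\bar\lambda)-v^k\big)R^k\big\|^2+(1+\|\bar\lambda\|^2)\epsilon_k\Big).
\end{equation}

\paragraph{Part (a).}
By Lemma~\ref{lem:basic}(ii), $\rho_k\to0$, so $r^k\to0$. By \eqref{key} with $\bar\lambda=0$, the numbers $\|\lambda^k\|_{(D^k)^{-1}}$ are bounded. Hence
\[
|\<\lambda^{k+1},r^{k+1}\>|=|\<\lambda^k,r^{k+1}\>-\rho_{k+1}^2|\le K\rho_{k+1}\to0.
\]
Lemma~\ref{lem:basic}(iii) now proves (a). We also obtain
\begin{equation}\label{Gbound}
G_k\le|\Delta_k|+2|\<\lambda^k,r^k\>|\le|\Delta_k|+K\rho_k\qquad(k\ge3).
\end{equation}

\paragraph{A one-step estimate.}
Let $\Omega=\{X\in\bS^n_+:{\rm tr}\,X\le4\zeta^2\}$. By (a), this set contains an optimal solution. Let $L_f\ge0$ be a Lipschitz constant of $\nabla f$ on $\Omega$. For a given $\bar\lambda\in\R^m$, define
\[
h(X):=f(X)-\<\bar\lambda,\A(X)-b\>,\qquad\eta:=f^*-\min_\Omega h\ge0,\qquad E_k:=h(X^k)-\min_\Omega h\ge0.
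\]

\begin{lemma}\label{lem:step}
Let $B>0$ satisfy $B\ge\max_\Omega\|\nabla h\|_{\op}+8L_f\zeta^2$. Put
\[
t=\frac{\kappa B}{4\beta},\qquad q=\frac t{1+t},\qquad U_k=\Delta_k-\eta+(1-q)E_k.
\]
Then $U_{k+1}\le qU_k+\delta_k+(1-q)\xi_k$, where
\[
\xi_k:=2\zeta^2\epsilon_{k-1}+\frac{\zeta^2\epsilon_{k-1}^2+(1+\|\bar\lambda\|^2)\epsilon_k}B.
\]
\end{lemma}

\begin{proof}
Consider $\phi(R)=h(RR^\top)$ on matrices of the same size as $R^k$. Its gradient is $2\nabla h(RR^\top)R$. On the ball $\|R\|\le2\zeta$ we have $RR^\top\in\Omega$ and $\|RR^\top-R'R'^\top\|\le4\zeta\|R-R'\|$. So $\nabla\phi$ is $2B$-Lipschitz on this ball. The point $R^k-\nabla\phi(R^k)/(2B)$ lies in the ball, because $\|\nabla\phi(R^k)\|\le2B\zeta$. The descent lemma therefore gives $\min_\Omega h\le\phi(R^k)-\|\nabla\phi(R^k)\|^2/(4B)$, that is,
\[
\|\nabla h(X^k)R^k\|^2\le BE_k.
\]
Expand the square in \eqref{key}, using $\|\nabla h(X^k)R^k\|\le B\zeta$ and $\|v^kR^k\|\le\zeta\epsilon_{k-1}$ for the cross term. This yields
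\[
\|\lambda^k-\bar\lambda\|^2_{(D^k)^{-1}}\le4t(E_k+\xi_k).
\]
The definitions give $E_j+\Delta_j-\eta=\<\lambda^j-\bar\lambda,r^j\>$ for every $j$. Consequently
\begin{align*}
E_{k+1}+\Delta_{k+1}-\eta&=\<\lambda^k-\bar\lambda,r^{k+1}\>-\rho_{k+1}^2\\
&\le2\sqrt{t(E_k+\xi_k)}\,\rho_{k+1}-\rho_{k+1}^2\\
&\le q(E_k+\xi_k)+t\rho_{k+1}^2\\
&\le q(E_k+\xi_k)+t(\Delta_k-\Delta_{k+1}+\delta_k).
\end{align*}
The third line is the arithmetic--geometric mean inequality with $q(1+t)=t$, and the last line is \eqref{ascent}. Rearranging gives
\[
E_{k+1}+(1+t)(\Delta_{k+1}-\eta)\le qE_k+t(\Delta_k-\eta)+q\xi_k+t\delta_k.
\]
Multiply by $1-q=1/(1+t)$ and use $q\le1$ in the two error terms.
\end{proof}

\paragraph{Part (b).}
Take $\bar\lambda=\lambda^*$, so that $\eta=0$. Let $\pi_k=q^k+\sum_{j=1}^{k-1}q^{k-j}\epsilon_j$. This sequence is bounded and satisfies $\pi_k=q(\pi_{k-1}+\epsilon_{k-1})$. Lemma~\ref{lem:step} gives $U_{k+1}\le qU_k+K(\epsilon_{k-1}+\epsilon_k)$, and hence $U_k\le K\pi_k$. Since $-\delta_k\le\Delta_k\le U_k$, we get $|\Delta_k|\le K\pi_k$. By \eqref{ascent},
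\[
\rho_k^2\le\Delta_{k-1}-\Delta_k+\delta_{k-1}\le K\pi_k.
\]
Together with \eqref{Gbound}, this proves \eqref{linrate}.

If $f$ is linear, then $L_f=0$ and $h(X)=\<S^*,X\>+b^\top\lambda^*$. So every positive $B\ge\|S^*\|_{\op}$ is admissible. As $h$ is bounded below on $\bS^n_+$, we have $S^*\succeq0$ and $E_k=\<S^*,X^k\>$. If also $\epsilon_k\equiv0$, then $\delta_k=\xi_k=0$ and $\Delta_k=f^*-b^\top\lambda^k\ge0$. The last claim of (b) is then Lemma~\ref{lem:step}.

\paragraph{Part (c).}
We apply Lemma~\ref{lem:step} to approximate multipliers of growing norm. Let $\alpha=2^{-d}$, so that $\omega=\alpha/(1-\alpha)\le1$. For $\Lambda\ge1$, let $\bar\lambda$ maximize $\min_\Omega h$ over the ball $\|\bar\lambda\|\le\Lambda$. The minimax theorem on compact convex sets and \eqref{holder} give
\[
\min_\Omega h=\min_{X\in\Omega}\{f(X)+\Lambda\|\A(X)-b\|\}\ge f^*+\min_{s\ge0}\{\Lambda s-Ks^\alpha\}.
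\]
Hence $\eta\le K\Lambda^{-\omega}$. Since $\max_\Omega\|\nabla h\|_{\op}\le K\Lambda$, we can choose $B$ so that $t=K_0\Lambda$, with $K_0$ independent of $\Lambda$.

Next, $E_{\hat k}=\eta+f(X^{\hat k})-f^*-\<\bar\lambda,r^{\hat k}\>\le\eta+K+\Lambda\|r^{\hat k}\|$. We have $1-q\le1/t$, while \eqref{T} gives $\Delta_{\hat k}\le T_k$ and $\|r^{\hat k}\|\le KT_k$. Therefore
\begin{equation}\label{start}
U_{\hat k}\le K_1(T_k+1/\Lambda),
\end{equation}
with $K_1$ independent of $k$ and $\Lambda$.

Now let $k$ be large and take $\Lambda=k/(4K_0K_1)$. Bernoulli's inequality gives $q^{-k}=(1+1/t)^k\ge k/t=4K_1$. For $k<j<3k$ we have $\delta_j=O(k^{-2})$, $\xi_j=O(1/k)$ and $1-q=O(1/k)$. Iterate Lemma~\ref{lem:step} from $\hat k$ to $3k$, which takes between $k$ and $2k$ steps. With \eqref{start}, we obtain $U_{3k}\le T_k/4+K/k$. Thus
\[
T_{3k}\le U_{3k}+\eta+K_T/(3k)\le\tfrac14T_k+Kk^{-\omega}.
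\]
Since $3^\omega\le3$, this implies $(3k)^\omega T_{3k}\le\frac34k^\omega T_k+K$. So $k^\omega T_k$ is bounded along a geometric sequence of ratio $3$. As $T_k$ decreases, $T_k=O(k^{-\omega})$.

Finally, \eqref{T} gives $|\Delta_k|=O(k^{-\omega})$, $\rho_k=O(k^{-\omega/2})$ and $\rho_{\hat k}=O(k^{-(1+\omega)/2})$. Since $(1+\omega)/2\ge\omega$, all claims in (c) follow from \eqref{Gbound}.\hfill$\square$

\section{Proof of Theorem~\ref{thm:bdd}}\label{app:bdd}

Fix $\sigma_2$ with $D^k\preceq\sigma_2I$ for all $k$, and put $\theta=\sqrt{\sigma_1/\sigma_2}$. The multiplier update gives
\begin{equation}\label{angle}
\|\gamma^k-\gamma^{k-1}\|^2\le\sigma_2\rho_k^2,\qquad\rho_k^2\ge\theta\|r^k\|\|\gamma^k-\gamma^{k-1}\|.
\end{equation}
The next lemma replaces monotonicity of the residual. Its proof splits the unit sphere into finitely many small pieces. Arguments that compare directions in this way are used to bound the length of steepest descent curves \cite{MP,DDDL}.

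\begin{lemma}\label{lem:mono}
There is a constant $\Gamma$, depending only on $m+p$ and $\theta$, such that for all $i\le j$,
\[
\|r^j\|\le\Gamma\max\big\{\|r^i\|,\ 2\sqrt{\delta/\sigma_1}\big\},\qquad\text{where }\delta:=\max_{i\le k\le j}\delta_k.
\]
\end{lemma}

\begin{proof}
Let $a=\max\{\|r^i\|,2\sqrt{\delta/\sigma_1}\}$. We may assume $\|r^j\|>a$. Let $s_0$ be the last index in $[i,j]$ with $\|r^{s_0}\|\le a$. As long as $s_l<j$, let $s_{l+1}$ minimize $\|r^k\|$ over $s_l<k\le j$. This sequence ends at $j$, and the numbers $a_l:=\|r^{s_l}\|$ are nondecreasing.

Fix $l<l'$, and write $s=s_l$, $s'=s_{l'}$, $w=\gamma^s-\gamma^{s'}$ and $P=\sum_{k=s+1}^{s'}\rho_k^2$. Every term of $P$ is larger than $\sigma_1a^2\ge4\delta$. So $P>0$ and $(s'-s)\delta\le P/4$. From \eqref{two}, \eqref{ascent} and \eqref{angle},
\begin{equation}\label{m1}
\<r^s,w\>\ge L_{s'}-L_s-\delta\ge P-(s'-s+1)\delta\ge\frac P2\ge\frac\theta2\,a_{l+1}\|w\|.
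\end{equation}
In particular $w\ne0$ and $a_l>0$. Since $2\delta\le P/2$, \eqref{two} also gives
\begin{equation}\label{m2}
\<r^{s'},w\>\le\<r^s,w\>+2\delta\le2\<r^s,w\>.
\end{equation}
Put $u_l=r^{s_l}/a_l$. Inequality \eqref{m1} implies
\[
a_{l+1}\le(2/\theta)\,a_l\qquad\text{and}\qquad\<u_l,w\>\ge\theta\|w\|/2.
\]
If $\|u_l-u_{l'}\|\le\theta/4$, then $\<u_{l'},w\>\ge\frac12\<u_l,w\>>0$, and \eqref{m2} gives $a_{l'}\le4a_l$.

Partition the unit sphere of $\R^{m+p}$ into $N$ sets of diameter at most $\theta/4$. Starting from $l=0$, alternate two moves until the final index is reached. First jump to the last $l'$ such that $u_{l'}$ lies in the same set as $u_l$. This multiplies $a_l$ by at most $4$. Then advance by one index, which costs a factor of at most $2/\theta$. No set is revisited after it has been left. Hence $\|r^j\|\le(8/\theta)^Na_0\le(8/\theta)^Na$.
\end{proof}

\paragraph{Part (a).}
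The sequence $L_k$ is bounded above and $\delta_k\to0$. Summing \eqref{ascent} therefore gives $\sum_{j\le k}\rho_j^2=o(k)$, so $\liminf_k\|r^k\|=0$. Apply Lemma~\ref{lem:mono} with $i$ running through a subsequence on which $r^i\to0$. This gives $r^k\to0$.

\paragraph{Part (b).}
For $j\ge4$, put $k=\lfloor j/2\rfloor$. Lemma~\ref{lem:mono} with $i=\hat k$ gives
\begin{equation}\label{last}
\|r^j\|\le K\Big(\rho_{\hat k}+\sup_{l>k}\sqrt{\delta_l}\Big).
\end{equation}
By Lemma~\ref{lem:basic}(ii), $\rho_{\hat k}^2\le K/k$. Since $\delta_l=O(1/l)$, we get $\|r^j\|=O(j^{-1/2})$.

For fixed $i$ and $j>i$, \eqref{angle} and the Cauchy--Schwarz inequality give
\[
\|\gamma^j\|\le\|\gamma^i\|+\Big(\sigma_2\,j\sum_{l>i}\rho_l^2\Big)^{1/2}.
\]
The sum tends to zero as $i\to\infty$, so $\|\gamma^j\|=o(j^{1/2})$. Thus $\<\gamma^j,r^j\>\to0$, and Lemma~\ref{lem:basic}(iii) applies.

\paragraph{Part (c).}
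By (b), Lemma~\ref{lem:basic}(iv) is available. Put $\chi_k=\rho_k+1/k$, which tends to zero. From \eqref{T}, \eqref{angle} and \eqref{holder},
\begin{equation}\label{three}
T_{k-1}-T_k\ge\tfrac12\chi_k^2,\qquad\|r^k\|+\|\gamma^k-\gamma^{k-1}\|\le K\chi_k,\qquad T_k\le K\chi_k^\alpha+\<\gamma^k,r^k\>.
\end{equation}
Let $\nu=(1-\alpha)/\alpha$. We first show that $\Phi_k:=\|\gamma^k\|T_k^\nu$ is bounded.

Suppose it is not. Then there is an infinite index set $I$ along which $\Phi_k>\Phi_{k-1}$ and $\Phi_k\to\infty$. Along $I$ we have $\|\gamma^k\|\to\infty$, and after shrinking $I$ we may assume that $\gamma^k/\|\gamma^k\|\to u$. For large $k\in I$, \eqref{three} gives
\[
1+\frac{\chi_k^2}{2T_k}\le\frac{T_{k-1}}{T_k}\le\Big(\frac{\|\gamma^k\|}{\|\gamma^{k-1}\|}\Big)^{1/\nu}\le1+\frac{K\chi_k}{\|\gamma^k\|}.
\]
So $\chi_k\|\gamma^k\|\le K_2T_k$ for some constant $K_2$. Since $1+\nu=1/\alpha$, this reads $\chi_k\le K_2T_k^{1/\alpha}/\Phi_k$. Hence $\chi_k^\alpha=o(T_k)$ along $I$. The last inequality in \eqref{three} then yields
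\[
\<\gamma^k,r^k\>\ge\frac{T_k}2\ge\frac{\chi_k\|\gamma^k\|}{2K_2}\qquad\text{for large }k\in I.
\]
As $\|r^k\|\le K\chi_k$, it follows that $\<u,r^k\>>0$ for large $k\in I$. Fix one such $k$. By \eqref{two},
\[
\<r^k,\gamma^j-\gamma^k\>\le L_k-L_j+\delta_j\qquad\text{for all }j.
\]
As $j\to\infty$ in $I$, the left side tends to $+\infty$. The right side is bounded, because $L_j\to f^*$. This contradiction shows that $\Phi_k$ is bounded.

Now \eqref{three} gives $T_k\le K\chi_k^\alpha+KT_k^{-\nu}\chi_k$. One of the two terms on the right is at least $T_k/2$, and in either case $T_k^{1/\alpha}\le K\chi_k$. With $s=2/\alpha-1$, we obtain $T_{k-1}\ge T_k(1+T_k^s/K)$. Therefore
\[
T_k^{-s}-T_{k-1}^{-s}\ge T_k^{-s}\big(1-(1+T_k^s/K)^{-s}\big).
\]
The right side tends to $s/K>0$. Hence $T_k=O(k^{-1/s})=O(k^{-\alpha/(2-\alpha)})$.

By \eqref{T}, $\rho_{\hat k}\le\sqrt{T_k/k}=O(k^{-1/(2-\alpha)})$. Since $\sqrt{\delta_k}=O(1/k)$, \eqref{last} gives $\|r^k\|=O(k^{-1/(2-\alpha)})$. Summing $\|\gamma^k-\gamma^{k-1}\|\le\sigma_2\|r^k\|$ gives $\|\gamma^k\|=O(k^{(1-\alpha)/(2-\alpha)})$. Finally,
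\[
G_k\le|\Delta_k|+2\|\gamma^k\|\|r^k\|=O(k^{-\alpha/(2-\alpha)}).
\]
For $\alpha=2^{-d}$, the exponent $\alpha/(2-\alpha)$ equals $1/(2^{d+1}-1)$.\hfill$\square$

\end{document}
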